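# Almost Sure Termination of the Exact SMO Algorithm for Support Vector Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sequential minimal optimization (SMO) algorithm for the non-smooth form of support vector regression (SVR) is known to terminate when its steps are suitably truncated. This paper asks whether noise in the training data makes the truncation unnecessary. The answer has a sharp threshold. If each selected pair attains at least half of the maximal violation, the algorithm with exact steps terminates for almost every training set. The same holds for second order selection. For every fraction below one half, it can run forever on an open set of training sets. These results cover Gaussian, linear and inhomogeneous polynomial kernels in input dimension at least two. We also show that noise in the targets alone is insufficient, even for the maximal violating pair.**

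***Index Terms*—support vector regression, sequential minimal optimization, generic termination, working set selection**

## I. Introduction

Training a support vector machine requires the solution of a large convex quadratic program. The usual solver is the SMO algorithm [1], which optimizes two variables at a time. For SVR with $l$ samples, SMO has been developed in two ways.

The first treats the $2l$ dual variables as in classification. Its convergence is well understood. It terminates for every choice of $\tau$-violating pairs [2], [3]. It converges under second order selection [4], and whenever the selected pair attains a fixed positive fraction of the maximal violation [5].

The second updates both multipliers of a sample together [6], [7]. Flake and Lawrence [8] expressed this as a non-smooth problem in $l$ variables, in which a variable may jump across zero within one step. Liao *et al.* [9] compared the two kinds of working sets in the final iterations. Takahashi, Guo and Nishi [10], whose work is closest to this paper, proved termination for arbitrary $\tau$-violating pairs, provided that a step is cut off at zero when the slope beyond zero is at most $\tau$. They left the case of exact steps open, and reported that exact steps never failed in their experiments. Later analyses of greedy coordinate methods for non-smooth problems also truncate at zero [11], or select variables by a model of the attainable decrease [12], [13].

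A single bad instance would say little about those experiments, since it might disappear under any perturbation. We therefore ask for which selection rules exact steps are safe *on noisy data*, and prove three results.

1. For almost every training set, exact SMO terminates if each pair attains at least half of the maximal violation. It also terminates under second order selection.
2. The constant $1/2$ is best possible. With unrestricted $\tau$-violating pairs and $\tau<2\varepsilon$, a large random sample even admits an infinite run with probability exponentially close to one.
3. For some fixed inputs, the maximal violating pair rule fails on an open set of targets.

The threshold has no counterpart for the $2l$-variable algorithm, where every positive fraction suffices [5].

Section II defines the algorithm, and Section III studies its infinite runs. Section IV proves the first result and Section V the other two. Section VI concludes the paper.

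## II. SMO Algorithm for SVR

### A. Dual Problem and Optimality Condition

Let $\{(x_k,y_k)\}_{k=1}^l\subset\mathbb R^d\times\mathbb R$ be a training set, let $K(x,x')=\langle\phi(x),\phi(x')\rangle$ be a Mercer kernel, and put $\boldsymbol K=[K(x_i,x_j)]$. Fix $\varepsilon,C>0$.

*Problem 1* [8]: Minimize
$$W(\beta)=\tfrac12\beta^T\boldsymbol K\beta-y^T\beta+\varepsilon\|\beta\|_1$$
subject to $\sum_k\beta_k=0$ and $-C\le\beta_k\le C$.

We call $-C$, $0$ and $C$ the *breakpoints*. With $g(\beta)=\boldsymbol K\beta-y$, the one-sided partial derivatives of $W$ are
$$D_k^-=\begin{cases}g_k+\varepsilon,&\beta_k>0\\ g_k-\varepsilon,&\beta_k\le0,\end{cases}\qquad D_k^+=\begin{cases}g_k+\varepsilon,&\beta_k\ge0\\ g_k-\varepsilon,&\beta_k<0.\end{cases}\tag{1}$$
Put
$$M=\max_{\beta_k>-C}D_k^-,\qquad m=\min_{\beta_k<C}D_k^+,\qquad V=M-m.\tag{2}$$
A feasible point is optimal if and only if $V\le0$ [10]. It is called $\tau$-optimal if $V\le\tau$.

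An ordered pair $(i,j)$ with $\beta_i>-C$ and $\beta_j<C$ has *violation* $v=D_i^--D_j^+$. It is *violating* if $v>0$ and *$\tau$-violating* if $v>\tau$. We call $i$ its *source* and $j$ its *destination*.

### B. Exact SMO Algorithm

*Algorithm 1:* Start from a feasible $\beta^{(0)}$ with $n=0$.

Step 1: If $V(\beta^{(n)})\le\tau$, stop.

Step 2: Choose a violating pair $(i,j)$, with violation $v_n$. Set $\beta^{(n+1)}=\beta^{(n)}+t_n(e_j-e_i)$, where $t_n$ minimizes $W$ on the feasible part of this line. Increase $n$ and return to Step 1.

A *run* is any sequence obtained by repeating Step 2. Along a step, $W$ decreases at the rate
$$s(t)=g_i-g_j+\varepsilon(\operatorname{sgn}\beta_i-\operatorname{sgn}\beta_j),\tag{3}$$
evaluated at $\beta^{(n)}+t(e_j-e_i)$. This slope starts at $v_n$ and falls at the rate $\eta_{ij}=\|\phi(x_i)-\phi(x_j)\|^2$. It also drops by $2\varepsilon$ whenever either variable passes through zero, an event called a *jump*. The step ends when the slope ceases to be positive or a bound is reached.

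### C. Selection Rules and Kernels

A run is *$\theta$-greedy* if $v_n\ge\theta V(\beta^{(n)})$ for all $n$, as in [5]. The case $\theta=1$ is the maximal violating pair rule. A run is *anchored* if its source always attains $M$, or its destination always attains $m$.

*Second order selection*, transferred from [4], takes a source $i$ attaining $M$ and then the violating pair $(i,j)$ that maximizes $v^2/\eta_{ij}$. It is anchored. If all $\eta_{ij}$ with $i\ne j$ are positive, it is also $\theta$-greedy with $\theta=(\min\eta_{ij}/\max\eta_{ij})^{1/2}$, which may be far below $1/2$.

Throughout the paper we assume that $d\ge2$, that $K$ is real analytic on $\mathbb R^d\times\mathbb R^d$, that $\phi$ is injective, and that
$$G(\xi)=\nabla_x\nabla_{x'}^TK(x,x')\big|_{x=x'=\xi}$$
is positive definite for every $\xi$. The Gaussian kernel, the linear kernel and the kernels $(1+x^Tx')^p$ satisfy these assumptions.

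## III. Properties of Infinite Runs

In this section the inputs are distinct, so that $\eta_{ij}>0$, and an arbitrary infinite run is given.

*Lemma 1:* We have $t_n\to0$, and $g(\beta^{(n)})$ converges to a vector $\bar g$. Call $i$ and $j$ *tied* if $\bar g_i-\bar g_j\in2\varepsilon\mathbb Z$. The steps whose two indices are not tied have finite total length.

*Proof:* Since $s(t)\ge\eta_{ij}(t_n-t)$ for $0<t<t_n$, step $n$ decreases $W$ by at least $\eta_{ij}t_n^2/2$. Hence $t_n\to0$.

Let $\bar\beta$ be a cluster point, and put
$$\bar g=g(\bar\beta),\qquad Q(\beta)=\tfrac12(\beta-\bar\beta)^T\boldsymbol K(\beta-\bar\beta),\qquad E=W-W(\bar\beta)+Q.$$
Along the run, $E\ge Q\ge0$. Let $\gamma$ be the least positive difference between two of the numbers $\bar g_k\pm\varepsilon$, and let $\bar s(t)$ be (3) with $\bar g$ in place of $g$. Except at finitely many $t$, either $\bar s=0$ or $|\bar s|\ge\gamma$.

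Suppose that $\|g-\bar g\|_\infty<\gamma/4$ throughout a step. Then $|s-\bar s|<\gamma/2$. As $s\ge0$, either $\bar s=0$, or $\bar s\ge\gamma$ and $s>\bar s/2$. In both cases
$$\frac{dE}{dt}=-s+(\bar s-s)\le0.$$

Since $|g_k-\bar g_k|^2\le2K(x_k,x_k)Q$, there is an $\omega>0$ such that $Q<\omega$ implies $\|g-\bar g\|_\infty<\gamma/8$. Choose $N$ such that $E(\beta^{(N)})<\omega$ and every step from $N$ on changes each $g_k$ by less than $\gamma/8$. By induction, $E$ is nonincreasing from $N$ on. It tends to zero along a subsequence, so $Q\to0$ and $g\to\bar g$.

Finally, $\bar s\ne0$ on a step whose indices are not tied. From $N$ on, such a step decreases $W$ by at least $\gamma t_n/2$. ■

Define the *levels* $\ell_k^\pm(n)$ by (1) at $\beta^{(n)}$, with $\bar g$ in place of $g$. Define $M_n$ and $m_n$ from the levels as in (2). The level of a source means $\ell^-$, and that of a destination means $\ell^+$. "Late" will mean for all sufficiently large $n$.

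Levels take finitely many values and differ from the derivatives by $o(1)$. Therefore *any fixed linear equation or non-strict linear inequality that holds between derivatives at a late step also holds between the corresponding levels.*

*Lemma 2:* The sequences $M_n$ and $m_n$ are eventually constant, with values $\bar M$ and $\bar m$. In particular, $V(\beta^{(n)})\to\bar M-\bar m$.

*Proof:* For a late step on $(i,j)$,
$$m_n\le\ell_j^+(n)\le\ell_j^-(n+1)\le\ell_i^+(n+1)\le\ell_i^-(n)\le M_n.$$
The middle inequality comes from $s(t_n-)\ge0$. Its two neighbours hold because $\beta_j$ increases and $\beta_i$ decreases. Moreover, $\ell_i^-$ does not increase and $\ell_j^+$ does not decrease. Thus $M_{n+1}\le M_n$ and $m_{n+1}\ge m_n$, and both sequences take finitely many values. ■

## IV. Termination for Almost Every Training Set

Our main result is the following. "Almost every" refers to Lebesgue measure on $(\mathbb R^d\times\mathbb R)^l$.

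*Theorem 1:* Fix the kernel, $l$, $\varepsilon$, $C$ and $\beta^{(0)}$. For almost every training set, every infinite run that is $\frac12$-greedy or anchored satisfies $\inf_nv_n=0$. Consequently, Algorithm 1 stops for every $\tau>0$ under

- any $\frac12$-greedy selection,
- any anchored selection of $\tau$-violating pairs, and
- second order selection.

The exceptional set does not depend on $\tau$ or on the selection, which may use the data and the whole history.

As in [2], [3], [10], we examine the indices that are selected infinitely often. We will show that the limit of a failing run satisfies more equations than it has unknowns. This alone is not enough, because the variables that stop moving depend on the data and could make the extra equation hold identically. Lemma 5 excludes that possibility.

*Lemma 3:* For almost every training set, every infinite run has the following properties.

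1. No nonzero $u$ with $\boldsymbol Ku=0$ sums to zero on every class of tied indices.
2. The iterates converge to a point $\bar\beta$.

*Proof:* Fix distinct inputs and a partition of the indices. Suppose that some nonzero $u\in\ker\boldsymbol K$ sums to zero on each block, and fix one such $u$. If, for some $\beta$, the numbers $g_k(\beta)$ are congruent modulo $2\varepsilon$ within each block, then
$$-u^Ty=u^Tg(\beta)\in2\varepsilon\sum_ku_k\mathbb Z.$$
This confines $y$ to countably many hyperplanes. The set of $(x,y)$ for which such a partition, $u$ and $\beta$ exist is a countable union of projections of closed sets, and hence is measurable. Fubini's theorem gives the first property.

By Lemma 1, the sum of $\beta^{(n)}$ over each class converges, and so does $\boldsymbol K\beta^{(n)}$. By the first property, the difference of two cluster points is zero. ■

*Lemma 4:* Let the inputs be distinct. Suppose that an infinite run is $\frac12$-greedy or anchored, converges to $\bar\beta$, and has $\inf v_n>0$. Then the set $A$ of indices selected infinitely often splits into nonempty sets $P$ and $F$ such that $\bar\beta_p$ is a breakpoint for every $p\in P$, and every $a\in F$ is tied to some $\pi(a)\in P$.

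*Proof:* The symmetry $(\beta,y)\mapsto(-\beta,-y)$ exchanges sources and destinations. In the anchored case we may therefore assume that the source attains $M$, and we put $c=\bar M$. In the $\frac12$-greedy case we put $c=(\bar M+\bar m)/2$. Every late step on $(i,j)$ satisfies
$$\ell_j^+(n)\le c\le\ell_i^-(n),\qquad \ell_j^+(n)<\ell_i^-(n).\tag{4}$$
In the anchored case, no late destination has level $c$. In the $\frac12$-greedy case, a source of level $c$ has a destination of level $\bar m$, and a destination of level $c$ has a source of level $\bar M$.

Call $k\in A$ *pinned* if $\bar\beta_k$ is a breakpoint. Say that an updated variable *lands* if it ends the step on a breakpoint, and that a step is *free* if neither variable lands. Only pinned variables can land or jump in late steps. A late free step ends with zero slope, so $\ell_i^-(n+1)=\ell_j^+(n+1)$. Its indices are therefore tied, and by (4) at least one of its variables jumps.

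*Case 1: Every index of $A$ is pinned.* There are infinitely many free steps. Indeed, a step that is not free replaces its two variables, modulo $C$, by $0$ and their sum. If all steps from $N$ on were of this kind, every later coordinate would be congruent to a subset sum of the coordinates of $\beta^{(N)}$. Only finitely many points could be visited, whereas $W$ strictly decreases. Take a late free step on $(i,j)$, and put $F=\{i\}$, $P=A\setminus\{i\}$ and $\pi(i)=j$.

*Case 2: Some index of $A$ is not pinned.* Let $P$ consist of the pinned indices and $F$ of the others. We first prove the following claim.

$(*)$ *Suppose that in a late step the source $k$, of level $L$, lands, while the destination, of level $\lambda$, neither lands nor jumps. Then either $L-2\varepsilon=\lambda$, or $L=c$ and $k$ is next selected as a destination of level $c$.*

Since $t_n<C$, variable $k$ does not jump, so $\ell_k^+(n+1)=L$. If $k$ is next selected as a destination, (4) gives $L=c$. If it is next selected as a source, it has landed on $0$, and (4) gives $L-2\varepsilon\ge c\ge\lambda$. The landing step could then have been continued feasibly, so its exactness gives $L-2\varepsilon\le\lambda$. This proves $(*)$. The argument uses only (4), so the mirror statement for a landing destination also holds.

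Now let $a\in F$, and take a late step that updates $a$ together with some $k$. Variable $a$ neither lands nor jumps. If the step is free, $k$ is pinned and tied to $a$. Otherwise $k$ lands, so it is pinned, and $(*)$ or its mirror applies. The first alternative ties $k$ to $a$. The second involves a destination of level $c$ in either version, so it cannot occur in the anchored case.

It remains to treat the second alternative in the $\frac12$-greedy case. By symmetry, let $k$ be the source. Its level is $c$, so $a$ has level $\bar m$. When $k$ is next selected, it is a destination of level $c$, and the source $k'$ has level $\bar M$. In that step $k$ leaves a breakpoint by less than $C$, so it neither lands nor jumps.

If that step is free, $k'$ jumps and $\bar M-2\varepsilon=c$. If $k'$ lands, $(*)$ gives the same equation, because $\bar M\ne c$. Hence $c-\bar m=\bar M-c=2\varepsilon$, and $a$ is tied to $k$. ■

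Given disjoint nonempty index sets $P,F$ and a map $\pi:F\to P$, let $O$ be the set of remaining indices. Define
$$\Phi(\xi)=\Big(1,\ \big(K(x_a,\xi)-K(x_{\pi(a)},\xi)\big)_{a\in F}\Big)^T,$$
$$\Lambda(z)=\det\big[(\Phi(x_a))_{a\in F},\ z\big],\qquad \chi(\xi)=\Lambda(\Phi(\xi)).$$
The function $\chi$ vanishes at $x_a$ for every $a\in F$. It does not depend on the inputs indexed by $O$.

*Lemma 5:* Suppose that the affine hull of $\phi(\mathbb R^d)$ has dimension at least $|F|$. Then there are distinct inputs for which $\chi$ is nonconstant and $\chi(x_k)=0$ for all $k\in O$.

*Proof:* Put $q=|F|$. Choose $\xi_0,\dots,\xi_q$ with affinely independent features, such that $f=K(\xi_0,\cdot)-K(\xi_1,\cdot)$ has $\nabla f(\xi_1)\ne0$. Each of these requirements is the nonvanishing of an analytic function that is not identically zero, so they can be met together. For the second requirement, note that
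$$\nabla f(\xi_1)=G(\xi_1)(\xi_0-\xi_1)+o(\|\xi_0-\xi_1\|).$$

Let $S$ be spanned by $1$ and the differences of the functions $K(\xi_r,\cdot)$. For any $b$, evaluate $1$ and $K(\xi_r,\cdot)-K(\xi_b,\cdot)$, $r\ne b$, at the $q+1$ points. Up to sign, the resulting determinant is the Gram determinant of the vectors $\phi(\xi_r)-\phi(\xi_b)$, which is nonzero. Thus $S$ has a basis $u_0,\dots,u_q$ with $u_b(\xi_r)=\delta_{br}$. Since $f-f(\xi_1)$ is a combination of the $u_b$ with $b\ne1$, one of them satisfies $\nabla u_b(\xi_1)\ne0$.

Place all inputs indexed by $P$ at this $\xi_b$, and those indexed by $F$ at the other $q$ points. Then $\chi$ is a nonzero multiple of $u_b$, so $\nabla\chi(\xi_1)\ne0$. This remains true when the inputs indexed by $P$ are moved slightly apart, and $\chi(\xi_1)=0$ still holds. Since $d\ge2$, the implicit function theorem gives infinitely many zeros of $\chi$. Choose the remaining inputs among them. ■

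*Proof of Theorem 1:* Discard the null set of Lemma 3, together with all training sets having repeated inputs. Suppose that an infinite run of the stated kind has $\inf v_n>0$. Take $P$, $F$ and $\pi$ from Lemma 4, and write $\bar g_a-\bar g_{\pi(a)}=2\varepsilon z_a$ with $z_a\in\mathbb Z$. Then
$$\sum_{k=1}^l\bar\beta_k\Phi(x_k)=r(y):=\Big(0,\ \big(y_a-y_{\pi(a)}+2\varepsilon z_a\big)_{a\in F}\Big)^T.\tag{5}$$
By Lemma 3, the vectors $\phi(x_a)-\phi(x_{\pi(a)})$ are linearly independent. Hence Lemma 5 applies.

Choose $N$ such that $\bar\beta_k=\beta_k^{(N)}$ for all $k\in O$. The length of each step is given by one of the expressions
$$\beta_i-b,\qquad b-\beta_j,\qquad (g_i-g_j+2\varepsilon z)/\eta_{ij},$$
where $b$ is a breakpoint and $z\in\{-1,0,1\}$. Record the pair and the expression used in each of the first $N$ steps. Applying these same formulas to arbitrary data defines an analytic function $B(x,y)$ on the set of training sets with distinct inputs. This set is open, and it is connected because $d\ge2$. For the data at hand, $B=\beta^{(N)}$.

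Applying $\Lambda$ to (5) eliminates the coordinates in $F$ and gives
$$H(x,y):=\Lambda(r(y))-\sum_{p\in P}\bar\beta_p\chi(x_p)-\sum_{k\in O}B_k(x,y)\chi(x_k)=0.\tag{6}$$
Regard $P$, $F$, $\pi$, the integers $z_a$, the breakpoints $\bar\beta_p$ and the finite record as fixed. Then $H$ is analytic, and only countably many such functions arise.

At the inputs supplied by Lemma 5, the last sum in (6) vanishes for every $y$. Since $\chi$ is nonconstant, $\Lambda$ has a nonzero coefficient at some coordinate $a\in F$. That coefficient equals $\partial H/\partial y_a$. Thus $H\not\equiv0$, and its zero set has measure zero. A countable union of these null sets contains all the remaining failing training sets.

Finally, under each of the three listed selections, a nonstopping execution of Algorithm 1 would have $v_n$ bounded below by a positive multiple of $\tau$. ■

*Corollary 1:* For almost every training set, every infinite run with $\frac12$-greedy or second order selection converges to an optimal solution and makes only finitely many jumps.

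*Proof:* Theorem 1 and Lemma 2 give $V(\beta^{(n)})\to0$. A jump requires $v_n\ge2\varepsilon$, so there are finitely many. For feasible $\beta'$, convexity and the separability of the non-smooth term give
$$W(\beta')\ge W(\beta)-\tfrac12V(\beta)\|\beta'-\beta\|_1.$$
Hence the limit provided by Lemma 3 is optimal. ■

## V. Failures That Survive Noise

### A. Selection Below One Half

*Theorem 2:* Fix the kernel, $\varepsilon,C>0$, $0<\tau<2\varepsilon$, $0<\theta<1/2$, $l\ge7$, and a nonempty open set $U\subset\mathbb R^d$. There is a nonempty open subset of $(U\times\mathbb R)^l$ on which every training set admits an infinite $\theta$-greedy run from $\beta^{(0)}=0$ that uses only $\tau$-violating pairs. Its limit is not $\tau$-optimal.

The run will keep a ratio inside $(0,1)$ by choosing between two expanding maps, much as digits are chosen in an expansion in a non-integer base [14].

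*Proof:* *1) Inputs.* Fix $\xi\in U$. In $G(\xi)$-orthonormal coordinates on a plane, let
$$z_1=(0,0),\quad z_2=(8,0),\quad z_3=(0,8),\quad z_4=(2,9),\quad z_5=(2,5).$$
Put $x_k=\xi+hz_k$ for $k\le5$ and $x_k=x_1$ for $k\ge6$. Write $\mu_k=\phi(x_k)-\phi(x_1)$. For $k=4,5$ define
$$q_k=\frac{\langle\mu_3,\mu_k\rangle}{\|\mu_3\|^2},\qquad \rho_k=1-\frac{\langle\mu_2,\mu_k-q_k\mu_3\rangle}{\|\mu_2\|^2},\qquad T_k(\zeta)=\frac{\zeta-1+q_k}{\rho_k}.$$
As $h\to0$, we have $h^{-2}\langle\mu_i,\mu_j\rangle\to z_i\cdot z_j$. Hence $q_4\to9/8$, $q_5\to5/8$ and $\rho_k\to3/4$. In the limit, $T_4([0,\frac12])=T_5([\frac12,1])=[\frac16,\frac56]$. Fix $h$ so small that the inputs lie in $U$ and
$$\begin{gathered}0<q_k<2,\qquad 0<\rho_k<\tfrac45\qquad(k=4,5),\\ T_4([0,\tfrac12])\cup T_5([\tfrac12,1])\subset(0,1),\qquad |\langle\mu_2,\mu_k\rangle|<\tfrac12\|\mu_2\|^2\quad(k\ge3).\end{gathered}\tag{7}$$

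*2) Targets.* Since $\theta<1/2$, there is a $\delta\in(\tau,2\varepsilon)$ with $\delta>\theta(2\varepsilon+\delta)$. For a large $R$, take
$$y=(0,\ 2\varepsilon,\ -2\varepsilon,\ 2\varepsilon+\delta,\ 2\varepsilon+\delta,\ -R^2,\ R,\ 0,\dots,0).$$
Call these the *base data*. The point $\beta^\circ=C(e_7-e_6)$ has $g(\beta^\circ)=-y$.

Consider feasible points that agree with $\beta^\circ$ in the coordinates $k\ge6$ and satisfy $\beta_2,\beta_4,\beta_5\ge0\ge\beta_3$. As such a point tends to $\beta^\circ$ and the data tend to the base data, (1) gives the following limits.

- $V$ and the violation of $(3,4)$ tend to $2\varepsilon+\delta$.
- The violation of $(1,2)$ when $\beta_1>0$, and that of $(3,1)$ when $\beta_1<0$, tend to $2\varepsilon$.
- The violations of $(2,4)$ and $(2,5)$ when $\beta_2>0$ tend to $\delta$.

Choose a neighbourhood $\mathcal N$ of the base data on which (7) holds, and a radius $\varrho<C$, with the following property. For data in $\mathcal N$ and such points with $\|\beta-\beta^\circ\|_1\le\varrho$, all the listed violations exceed $\max\{\tau,\theta V\}$, and the last two are below $2\varepsilon$.

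*3) One round.* Put
$$X=(g_1-g_2-2\varepsilon)/\eta_{12},\qquad Y=(g_3-g_1-2\varepsilon)/\eta_{13}.$$
Suppose that $X>0$, $Y=0$, $\beta_2=0$ and $\zeta=\beta_1/X\in(0,1)$. Let $k=4$ if $\zeta\le1/2$, and $k=5$ otherwise. As long as the point stays within the radius $\varrho$, the following three steps are admissible. Here $X$ denotes the value at the start of the round.

- *Pair $(1,2)$.* Variable 1 jumps, after which the slope is $\eta_{12}(X-t)$. The length is $X$.
- *Pair $(2,k)$.* The slope lies in $(0,2\varepsilon)$ until $\beta_2=0$ and is negative beyond that point. The length is $X$. Now $Y=q_kX$ and $\beta_1=(\zeta-1)X<0$.
- *Pair $(3,1)$.* By (7), $q_k>1-\zeta$, so variable 1 jumps back. The slope is then $\eta_{13}(q_kX-t)$, and the length is $q_kX$.

The round adds $X(\mu_k-q_k\mu_3)$ to $\sum_i\beta_i\phi(x_i)$. It therefore restores $Y=0$ and $\beta_2=0$, and replaces $(X,\zeta)$ by $(\rho_kX,T_k(\zeta))$. By (7) it can be repeated. Its path has $\ell_1$-length less than $8X$, so this round and all later ones have total length less than $40X$.

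*4) Entry from zero.* Select $(6,1)$, $(2,7)$ and $(1,2)$, in this order. For the base data, the first two pairs have
$$(v,V)=(R^2-2\varepsilon,\ R^2+R-2\varepsilon)\quad\text{and}\quad(v,V)=(R-4\varepsilon,\ R).$$
For large $R$, both are admissible and reach $t=C$ with positive slope. The point is then $\beta^\circ+C(e_1-e_2)$, where $g_k-g_1=-y_k-C\langle\mu_2,\mu_k\rangle$. By (7), the third pair has
$$v=4\varepsilon+C\eta_{12},\qquad V\le4\varepsilon+\tfrac32C\eta_{12}<2v.$$
Shrink $\mathcal N$ so that the first two steps still have length $C$ and all three pairs remain admissible.

Now raise $y_2$ by $\eta_{12}X_0$, where $0<X_0<\varrho/50$ is small enough to keep the data in the interior of $\mathcal N$. Then $X=X_0$ and $Y=0$ at $\beta^\circ$. The third step passes through $\beta^\circ$ and ends at $\beta^\circ+X_0(e_2-e_1)$. This is the state after the first step of a round with $\zeta=0$. Completing that round with $k=4$ gives
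$$Y=0,\qquad\beta_2=0,\qquad0<X<X_0,\qquad0<\zeta<1,\qquad\|\beta-\beta^\circ\|_1<8X_0.$$

For all sufficiently nearby data, the same five selections give these relations. The two equations are enforced by the exact steps, and the inequalities persist by continuity. Part 3 then continues the run forever within the radius $\varrho$. At the limit, $(3,4)$ is still $\tau$-violating. ■

*Corollary 2:* Let $0<\tau<2\varepsilon$. Draw $l$ samples independently from a density that is positive on $U\times\mathbb R$, for some nonempty open $U$. With probability at least $1-7e^{-\kappa l}$, there is an infinite run from zero that uses only $\tau$-violating pairs. Here $\kappa>0$ does not depend on $l$.

*Proof:* For seven samples, the open set of Theorem 2 contains a product of seven disjoint nonempty open sets. Let $\kappa$ be the least of their probabilities. With the stated probability, each of them contains a sample. Perform the run on those seven samples and leave the other variables at zero. ■

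Thus the truncation in [10, Theorem 1] is needed for most large training sets if every $\tau$-violating selection is to be allowed.

### B. Noise in the Targets Only

In the usual regression model only $y$ is noisy. The next theorem shows that this is not enough for Theorem 1.

*Theorem 3:* For the linear kernel on $\mathbb R^7$, with $\varepsilon=10$ and $C=200$, there are seven linearly independent inputs, an initial point, and a nonempty open set of target vectors with the following property. The maximal violating pair rule, with ties resolved by the smallest index, never stops for any $\tau\le2\varepsilon$, and it converges to a non-optimal point.

*Proof:* Let
$$\boldsymbol K=\begin{pmatrix}1&0&0&0&0&0&0\\0&1&0&1&-1&0&0\\0&0&1&3&4&-1&0\\0&1&3&80&20&-35&0\\0&-1&4&20&80&0&0\\0&0&-1&-35&0&40&0\\0&0&0&0&0&0&1\end{pmatrix}.$$
The Schur complement of the leading $3\times3$ block is strictly diagonally dominant with positive diagonal. So $\boldsymbol K$ is the Gram matrix of seven independent vectors.

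Take $\beta_7=182$ and $g_7=-10$. These values never change, and $D_7^\pm=0$. The first row of Table I gives the other coordinates of $\beta^{(0)}$ and $g$, and thereby defines $y^*=\boldsymbol K\beta^{(0)}-g$. The later rows follow from (1)–(3).

**TABLE I. The first iterations for $y=y^*$**

| $n$ | $\beta_1,\dots,\beta_6$ | $g_1,\dots,g_6$ | pair | $v_n$ | $\eta_{ij}$ | $t_n$ |
|---|---|---|---|---|---|---|
| 0 | 90, −138, 62, 200, −200, −196 | 90, −176, 79, −62, 360, 69 | (1,2) | 286 | 2 | 133 |
| 1 | −43, −5, 62, 200, −200, −196 | −43, −43, 79, 71, 227, 69 | (3,1) | 142 | 2 | 61 |
| 2 | 18, −5, 1, 200, −200, −196 | 18, −43, 18, −112, −17, 130 | (6,2) | 173 | 41 | 4 |
| 3 | 18, −1, 1, 200, −200, −200 | 18, −39, 22, 32, −21, −30 | (4,2) | 91 | 79 | 1 |
| 4 | 18, 0, 1, 199, −200, −200 | 18, −39, 19, −47, −42, 5 | (3,5) | 81 | 73 | 1 |
| 5 | 18, 0, 0, 199, −199, −200 | 18, −40, 22, −30, 34, 6 | (1,2) | 58 | 2 | 19 |
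| 6 | −1, 19, 0, 199, −199, −200 | −1, −21, 22, −11, 15, 6 | | | | |

Let $y=y^*+\Delta$ with $\Delta$ small. The only tie among the listed selections is $D_1^+=D_2^+$ at $n=1$. It persists, because step 0 is free. Hence the same pairs are selected. With
$$p=(\Delta_2-\Delta_1)/2,\qquad q=(\Delta_1-\Delta_3+p)/2,$$
the first five lengths are $133+p$, $61+q$, $4$, $1-p$ and $1-q$. Therefore
$$\beta^{(5)}=(18-p+q,\ 0,\ 0,\ 199+p,\ -199-q,\ -200,\ 182).$$

Put $a=-g_2-y_1-2\varepsilon$ and $b=g_3+y_1-2\varepsilon$. Then
$$a-b-\beta_1=y_2+y_3-2y_1-\beta_1-\beta_2-\beta_3-4\beta_4-3\beta_5+\beta_6.$$
At $n=5$ the right side equals $\Delta_2+\Delta_3-2\Delta_1-3p+2q$, which is zero for every $\Delta$. Steps among the first three variables preserve this identity. While $\beta_2\ge0\ge\beta_3$ and $\beta_1\neq0$, we thus have $\beta_1=a-b$ and
$$D_1^\pm+y_1=a-b+\varepsilon\operatorname{sgn}(a-b),\qquad D_2^++y_1=-\varepsilon-a,\qquad D_3^-+y_1=\varepsilon+b.$$
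Among these three indices, the rule acts as follows.

- If $a\ge2b>0$, it selects $(1,2)$, and the exact step replaces $a$ by $b/2$.
- If $b=2a>0$, it selects $(3,1)$, and the exact step replaces $b$ by $a/2$.

At $n=5$, $(a,b)$ is close to $(20,2)$. The two steps therefore alternate unless another index is selected.

For $\Delta=0$, the steps from $n=6$ on have total length $1$ on the pair $(1,2)$ and total length $2$ on the pair $(3,1)$. The derivatives of indices $4,\dots,7$ then stay in $[-7,5]$. For small $\Delta$ they stay strictly between $-\varepsilon-y_1$ and $\varepsilon-y_1$, so these indices are never selected again.

Hence $V>2\varepsilon$ at every iteration, and $a,b\to0$. The pair $(3,2)$ has violation $2\varepsilon$ at the limit. ■

## VI. Conclusion

Exact SMO for SVR terminates for almost every training set under all $\theta$-greedy selections, and at all tolerances, if and only if $\theta\ge1/2$. Second order selection is also safe. For the maximal violating pair, this agrees with the experiments of [10]. The guarantee needs generic inputs as well as generic targets.

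Several questions remain. Theorem 1 gives no iteration bound and does not cover $d=1$. Theorem 3 uses a nonzero initial point, and we do not know whether its conclusion can hold for runs started at zero.
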